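\documentclass[aps,pra,onecolumn,notitlepage,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\openone}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Emin}{E_{\min}^{\infty}}
\newcommand{\Ebar}{\overline{E}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}
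\newcommand{\idle}{\mathrm{idle}}
\newcommand{\use}{\mathrm{use}}

\begin{document}

\title{The Marginal Entanglement of Purification \protect\\
(From Holevo to Accessible Information)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the least amount that a given finite-dimensional state can add
to the regularized entanglement of purification of a second, independent state.
This marginal cost is the regularized infimum, over purifications, of the
entanglement of the purification minus the per-letter entanglement cost of the
state left in the ancillas. It follows that the Chen--Winter ensemble bound
remains an upper bound on the marginal cost when its Holevo information is
replaced by the accessible information.

We then turn to examples. A single particle with internal state $\sigma$ behind
a balanced beam splitter costs $1+S(\sigma)/2$ ebits on its own. We show that its
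marginal cost is exactly $1+Q(\sigma)$, where $Q$ is the subentropy, using a
sharp upper bound on the entanglement of formation of arbitrary states. Werner
states of every dimension $d$ have marginal cost at most $\log 12$, although
their own cost is of order $\log d$ for each fixed antisymmetric weight other
than $1/2$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
For a pure state $\phi$ shared by Alice and Bob, a single number says what it
costs to make. The entropy of either marginal, written $E(\phi)$, is the rate of
ebits needed to prepare many copies~\cite{BBPS}. A mixed state can be made by
preparing a purification and setting the ancillas aside. This led Terhal
\emph{et al.}~\cite{THLD} to the entanglement of purification and its
regularization,
\[
  E_P(\rho^{AB}) = \min_\psi E(\psi^{AA':BB'}), \qquad
  E_P^\infty(\rho) = \lim_{n\to\infty}\frac1n E_P(\rho^{\ox n})
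                   = \inf_n \frac1n E_P(\rho^{\ox n}),
\]
where $\psi$ runs over the purifications of $\rho$. They proved that
$E_P^\infty$ is the optimal rate of ebits under local operations and sublinear
communication. It also governs visible compression~\cite{Hayashi} and dense
coding~\cite{HP}. Throughout, Hilbert spaces are finite-dimensional, $\log$ is
to base two, and $h$ is the binary entropy.

Chen and Winter~\cite{CW} showed that for every ensemble decomposition
$\rho=\sum_i p_i\rho_i$,
\begin{equation}
  \label{eq:CW}
  E_P^\infty(\rho) \leq \sum_i p_i E_P^\infty(\rho_i) + \chi(\{p_i;\rho_i\}).
\end{equation}
The Holevo information $\chi$ pays for the shared randomness that selects the
components, as in Wyner's classical theorem~\cite{Wyner}. They used this bound to
give numerical evidence that $E_P^\infty\neq E_P$. A computer-assisted proof was
put forward in~\cite{KG}. Baghali Khanian and Negari~\cite{BKN}, who dispute one
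of its lemmas, gave an analytical proof.

These works concern copies of one state. Chen and Winter also asked whether
$E_P^\infty$ is additive on pairs of different states. Behind that question lies
a quantitative one, to be asked of each state separately: how little can it add
to the cost of something else?

\begin{definition}
  The \emph{marginal entanglement of purification}, or marginal cost, of a
  bipartite state $\rho$ is
  \[
    E_M(\rho) := \inf_\tau\,\bigl[E_P^\infty(\rho\ox\tau)-E_P^\infty(\tau)\bigr],
  \]
  where the partner $\tau$ is any bipartite state.
\end{definition}

The definition is modelled on the potential capacities of Winter and
Yang~\cite{WY}, which quantify activation effects such as that of Smith and
Yard~\cite{SY}. We have $0\leq E_M\leq E_P^\infty$, and $E_M$ does not increase
under local operations. Adding copies of $\rho$ one at a time gives
\begin{equation}
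  \label{eq:telescope}
  E_P^\infty(\rho^{\ox m}\ox\tau) \geq E_P^\infty(\tau)+mE_M(\rho),
  \qquad\text{hence}\qquad E_M(\rho^{\ox m})\geq mE_M(\rho).
\end{equation}

The protocol behind Eq.~\eqref{eq:CW} suggests where a saving might come from.
It pays for randomness at the Holevo rate. Yet a measurement on $AB$ reveals at
most the accessible information $\Iacc(\{p_i;\rho_i\})$, the largest mutual
information between $i$ and the outcome, and this can be far smaller. Could a
partner make use of the rest, so that
\begin{equation}
  \label{eq:question}
  E_M(\rho) \stackrel{?}{\leq} \sum_i p_i E_P^\infty(\rho_i)+\Iacc(\{p_i;\rho_i\})\ ?
\end{equation}

\begin{remark}
  \label{rem:sym}
  With $E_P^\infty$ on the left the inequality is false. Christandl and
  Winter~\cite{ChW} proved that $E_P^\infty(\rho)=S(\rho^A)$ if $\rho$ is
  supported on the symmetric subspace. The uniform mixture of the product states
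  $\ket{u}\ket{u}$, $u\in\CC^d$, therefore costs $\log d$, while the accessible
  information of this ensemble is below $\log 6$ (Section~\ref{sec:examples}).
  So Eq.~\eqref{eq:question} implies, in particular, that $E_P^\infty$ is not
  additive.
\end{remark}

We will see that Eq.~\eqref{eq:question} always holds. In
Section~\ref{sec:formula} we prove a regularized formula for the marginal cost of
an arbitrary state, and deduce the inequality from it. In
Section~\ref{sec:examples} we evaluate $E_M$ in closed form on a family of states
for which the new bound is tight, and bound it on all Werner states.
Section~\ref{sec:conclusion} collects a consequence for dense coding and the
questions that remain.

\section{A formula for the marginal entanglement of purification}
\label{sec:formula}
Let $E_F$ be the entanglement of formation, the least average entanglement of a
pure-state decomposition. The \emph{per-letter entanglement cost} of a bipartite
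state $\omega$ is
\[
  \Ebar(\omega) := \inf_{k,\,\omega_k} \frac1k E_F(\omega_k),
\]
where $\omega_k$ is any state on $k$ copies of the system whose $k$ one-copy
marginals average to $\omega$. For a subspace $T$ of a bipartite system, put
\[
  \Emin(T) := \inf_k \frac1k \min\bigl\{E(\phi):\phi\in T^{\ox k},\ \|\phi\|=1\bigr\}.
\]
Every admissible $\omega_k$ is supported on $(\supp\omega)^{\ox k}$, and
$\omega^{\ox k}$ is admissible. Hence
\begin{equation}
  \label{eq:order}
  \Emin(\supp\omega)\leq\Ebar(\omega)\leq E_C(\omega),
\end{equation}
where $E_C$ is the usual entanglement cost~\cite{HHT}. The recent
preprints~\cite{Indep,Replica} study how $E_C$ depends on the independence of the
copies, which bears on equality in the second step. We do not use their results.

\begin{theorem}
  \label{thm:main}
  For every bipartite state $\rho$,
  \[
    E_M(\rho)=\inf_n\frac1n\,\inf_\psi\,\Bigl[E(\psi)-\Ebar\bigl(\psi^{A'B'}\bigr)\Bigr],
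  \]
  where $\psi^{A^nA':B^nB'}$ runs over the purifications of $\rho^{\ox n}$.
\end{theorem}

In words, a suitable partner refunds the entanglement left in the ancillas, and
no partner refunds more.

\begin{proof}[Proof of ``$\geq$'']
Fix $\tau$ and an optimal purification $\psi$ of $(\rho\ox\tau)^{\ox n}$. Regard
it as a purification of $\rho^{\ox n}$, counting the systems of $\tau^{\ox n}$
among the ancillas, and let $T=\supp\psi^{A'B'}$. Every unit vector of
$T^{\ox k}$ is proportional to $\langle v|\psi^{\ox k}\rangle$ for some vector
$v$ on the systems of $\rho^{\ox nk}$. These are uncorrelated with the systems
of $\tau^{\ox nk}$, so the vector purifies $\tau^{\ox nk}$. By
Eq.~\eqref{eq:order}, $\Ebar(\psi^{A'B'})\geq\Emin(T)\geq nE_P^\infty(\tau)$.
The right-hand side of the theorem is therefore at most
$\frac1nE_P((\rho\ox\tau)^{\ox n})-E_P^\infty(\tau)$. Let $n\to\infty$.
\end{proof}

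The same observation gives a lower bound that involves only one copy.

\begin{proposition}
  \label{prop:lower}
  $E_M(\rho)\geq L(\rho):=\inf_\psi\bigl[E(\psi)-E_F(\psi^{A'B'})\bigr]$, where
  $\psi$ runs over the purifications of $\rho$.
\end{proposition}
\begin{proof}
With $n=k=1$ above, every unit vector of $T$ purifies $\tau$, so
$E_F(\psi^{A'B'})\geq E_P(\tau)$. Thus $E_P(\rho\ox\tau)\geq L(\rho)+E_P(\tau)$
for every $\tau$. Iteration gives
$E_P(\rho^{\ox n}\ox\tau^{\ox n})\geq nL(\rho)+E_P(\tau^{\ox n})$.
\end{proof}

For the other direction we have to build a partner. Given a subspace $T$, we
construct a state $\tau$ whose economical purifications are forced to pay for
vectors from $T$, although $\tau$ does not depend on which vectors are used. The
ancillas of $\psi$ can then take their place.

We use the following standard facts.
\begin{itemize}
  \item[(F1)] If $\phi=\sum_z\sqrt{p_z}\ket{z}\ket{z}\ket{\phi_z}$, with one copy
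    of $z$ for each party, then $E(\phi)=H(p)+\sum_zp_zE(\phi_z)$.
  \item[(F2)] A local projective measurement lowers the average entanglement of a
    pure state by an amount between $0$ and the entropy of the outcome. Handing
    over a system of dimension $d$ changes it by at most $\log d$.
  \item[(F3)] If $\frac12\|\alpha^{XY}-\beta^{XY}\|_1\leq x$, then~\cite{AFW}
    \[
      |S(X|Y)_\alpha-S(X|Y)_\beta|\leq 2x\log|X|+(1+x)\log(1+x)-x\log x .
    \]
\end{itemize}

\subsection{From states to subspaces}
The first step combines convex duality with an extension trick, following
Shor~\cite{Shor} and Audenaert and Braunstein~\cite{AB}.

\begin{lemma}
  \label{lem:tilt}
  For every purification $\psi$ of $\rho$ and every $\delta>0$, there is a
  purification $\psi_1$ of $\rho$ with
  \[
    E(\psi_1)-\Emin\bigl(\supp\psi_1^{A'B'}\bigr)
    \leq E(\psi)-\Ebar(\psi^{A'B'})+\delta .
  \]
\end{lemma}
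\begin{proof}
Let $\omega=\psi^{A'B'}$, $T=\supp\omega$ and $d=\max(|A'|,|B'|)$. The function
$\Ebar$ is convex, because $E_F$ is convex and subadditive. As $\omega$ is an
interior point of the set of states on $T$, there is a Hermitian $Z$ on $T$ such
that $\Ebar(\omega')+\tr Z\omega'$ is minimal at $\omega'=\omega$. Adding a
multiple of $\1$, assume $Z\geq0$. Writing $Z_i$ for $Z$ on the $i$-th copy, we
get
\begin{equation}
  \label{eq:dual}
  E(\phi)+\sum_{i=1}^k\bra{\phi}Z_i\ket{\phi}\geq k\bigl[\Ebar(\omega)+\tr Z\omega\bigr]
  \qquad\text{for all unit }\phi\in T^{\ox k}.
\end{equation}
Diagonalize $Z=\sum_{l\geq1}\zeta_l\proj{f_l}$. For $0<\theta<1$ choose bipartite
pure states $\beta_l$ with $E(\beta_l)=\zeta_l/\theta$, enlarging the ancillas as
needed, and define the isometry
\[
  V_\theta=\sqrt{1-\theta}\,\ket{0}\ket{0}\ox\1_T
          +\sqrt{\theta}\sum_{l\geq1}\ket{l}\ket{l}\ox\ket{\beta_l}\!\bra{f_l}.
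\]
We claim that for any pure state $\phi$ of $T^{\ox k}$ and further bipartite
systems,
\begin{equation}
  \label{eq:tilt}
  \Bigl|E(V_\theta^{\ox k}\phi)-E(\phi)-\sum_i\bra{\phi}Z_i\ket{\phi}\Bigr|
  \leq k\bigl[h(\theta)+3\theta\log d\bigr].
\end{equation}
Apply (F1) to the labels $l_1,\ldots,l_k$. The states $\beta_l$ contribute
$\sum_i\bra{\phi}Z_i\ket{\phi}$. The random set $I=\{i:l_i\neq0\}$ contributes
its entropy $kh(\theta)$, and has mean size $k\theta$. Given $I$, what remains is
the entropy of the labels in $I$ plus the average entanglement after measuring
those copies in the basis $f_l$. Bob can hand his part of them to Alice, who then
performs a measurement with at most $d^{2|I|}$ outcomes. By (F2) the remainder is
within $3|I|\log d$ of $E(\phi)$, which proves the claim.

Now put $\psi_1=V_\theta\psi$, whose ancillas have support $V_\theta T$. Bound
$E(\psi_1)$ from above by Eq.~\eqref{eq:tilt}, and $\Emin(V_\theta T)$ from below
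by Eqs.~\eqref{eq:dual} and~\eqref{eq:tilt}. The terms $\tr Z\omega$ cancel, and
a small $\theta$ gives the lemma.
\end{proof}

We also need the bound $\Emin$ to survive small errors on each copy.

\begin{lemma}
  \label{lem:repair}
  Let $\Sigma\subset C\ox M$ be a nonzero subspace with projector $\Pi$. There is
  a continuous, increasing, concave function $g$ with $g(0)=0$, depending only
  on $|C|$, such that every state $\omega$ on $(C\ox M)^{\ox k}$ satisfies
  \[
    E_F(\omega)\geq\sum_{i=1}^k\bigl[\Emin(\Sigma)-g(\gamma_i)\bigr],
    \qquad \gamma_i:=1-\tr\omega\Pi_i .
  \]
\end{lemma}
\begin{proof}
Let $g(\gamma)$ be the bound in (F3) for $|X|=|C|$ and $x=\sqrt{2\gamma}$. By
concavity it suffices to treat pure $\omega$. Fix a unit vector $s_0\in\Sigma$
and consider the isometry
\[
  v\mapsto \Pi v\ox\ket{0}+s_0\ox\iota(\1-\Pi)v ,
\]
where the last factor is a new register of Bob's and $\iota$ embeds $C\ox M$ into
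the complement of $\ket0$. Apply it to the copies one after another. At copy $i$
the new state has overlap $1-\gamma_i$ with the old one tensored with $\ket0$, so
their trace distance is at most $\sqrt{2\gamma_i}$. The joint state of the other
copies is unchanged. Hence $S(C^k)$ changes only through the conditional entropy
of the $i$-th factor, by at most $g(\gamma_i)$. In the end the state of
$(CM)^k$ is supported on $\Sigma^{\ox k}$, and $S(C^k)\geq k\Emin(\Sigma)$ by
concavity of the entropy.
\end{proof}

\subsection{Concealing a subspace}
Let $X$ be a system of Alice's with a distinguished basis, and let $M$ and $K'$
be Bob's. Call an isometry
\[
  G=\sum_{x,m}\ket{x}^X\ket{m}^M\ox w_{xm},\qquad w_{xm}:T\to K',
\]
\emph{concealing} if $w_{xm}^\dagger w_{xm'}\in\CC\1_T$ for all $x,m,m'$.
Equivalently, measuring $X$ and discarding $K'$ leaves a state of $XM$ that does
not depend on the input.

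\begin{lemma}
  \label{lem:conceal}
  For every nonzero subspace $T\subset R\ox R'$ and every $\delta>0$, there are a
  concealing isometry $G$, a subspace $\Sigma\subset X\ox M$ with
  $GT\subset\Sigma\ox K'$, and a number $e\geq0$ such that:
  \begin{itemize}
    \item[(i)] $G$ amounts to appending a fixed pure state of entanglement $e$
      and applying local unitaries;
    \item[(ii)] $\Emin(\Sigma)\geq e+\Emin(T)-\delta$.
  \end{itemize}
\end{lemma}
\begin{proof}
Enlarge $R$ and $R'$ to a common dimension $d\geq2$ that is a power of two. Let
$K=PP'N$ with $|P|=d^2$ and $|P'|=d^3$. Put $a=d^5$, and let $b=|N|$ be a large
power of two. Let $U_1,\ldots,U_\ell$ be a unitary $2$-design on $K$, for example
the Clifford group~\cite{Dankert}. Let $W=\sum_p\proj{p}^P\ox W_p^{R'}$, where
$W_p$ are the $d^2$ Pauli operators. Define an isometry on $T\ox K$ by
\[
  G_0=\frac1{\sqrt\ell}\sum_u\ket{u}^O\ket{u}^{O'}\ox WU_u,
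  \qquad X=ORPP',\quad M=O'R'N .
\]
Let $\Sigma$ be its range, and put $G\phi=G_0(\phi\ox\Phi^{KK'})$, with $\Phi$
maximally entangled.

On $\Phi^{KK'}$, the unitary $U_u$ acts as its transpose on $K'$, and the control
of $W$ can be taken from the copy of $P$ inside $K'$. So $G\phi$ arises from
$\phi\ox\Phi^{OO'}\ox\Phi^{KK'}$ by a unitary of Bob's. This is (i), with
$e=\log\ell+\log a$.

For the distinguished basis of $X$ take $\ket u$ tensored with a maximally
entangled basis of $(RP)\ox P'$. After discarding $K'$ and measuring $u$, the
system $K$ enters $W$ in the maximally mixed state. Since $P'$ is maximally mixed
and independent of everything else, each outcome on $RPP'$ acts as
$d^{-6}\tr_{RP}$. This averages $R'$ over the Pauli operators and leaves $R'N$
maximally mixed. Hence $G$ is concealing.

For (ii) we use a decoupling estimate, cf.~\cite{DBWR}. Let $\Gamma$ be a pure
state on $(T\ox K)^{\ox k}$, with marginal $\Gamma_T$ on $T^{\ox k}$. For
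$u=(u_1,\ldots,u_k)$ let $\omega_u$ be the state of $T^k(PP')^k$ after
$\bigotimes_iU_{u_i}$. Its average is $\bar\omega=\Gamma_T\ox\1/a^k$. Alice's
state given $u$ is obtained from $\omega_u$ by applying $W^{\ox k}$ and tracing
out $R'^k$. This channel maps $\bar\omega$ to $\Gamma^{R^k}\ox\1/a^k$, and
$S(\Gamma^{R^k})\geq k\Emin(T)$. By (F1) and data processing,
\[
  E(G_0^{\ox k}\Gamma)\geq k\bigl[e+\Emin(T)\bigr]-\EE_uD(\omega_u\|\bar\omega).
\]
Let a tilde denote conjugation by $\Gamma_T^{-1/4}$. The relative entropy is at
most the sandwiched R\'enyi divergence of order two~\cite{MDSFT}, so the last
term is at most $\log\EE_u\,a^k\tr\tilde\omega_u^2$. Averaging the swap of two
copies of $PP'$ over the design gives $\alpha\1+\beta\mathbb F_K$, where
$\mathbb F_K$ swaps two copies of $K$ and
\[
  0\leq\alpha=\frac{a(b^2-1)}{a^2b^2-1}\leq\frac1a,\qquad
  0\leq\beta=\frac{b(a^2-1)}{a^2b^2-1}\leq\frac1b .
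\]
With $\Gamma_I$ the marginal on $T^kK_I$, this yields
\[
  \EE_u\,a^k\tr\tilde\omega_u^2
  \leq\sum_{I\subset\{1,\ldots,k\}}(a/b)^{|I|}\,\tr\tilde\Gamma_I^2 .
\]
A pure state $v^{YY'}$ of Schmidt rank $r$ satisfies $v\leq r\,v^Y\ox\1$. By
linearity $\Gamma_I\leq r\,\Gamma_T\ox\1$ with $r=\min\{|T|^k,(ab)^{|I|}\}$.
Therefore $\tr\tilde\Gamma_I^2\leq r\leq|T|^{\theta k}(ab)^{(1-\theta)|I|}$ for
every $0<\theta<1$. Summing over $I$,
\[
  \frac1k\EE_uD(\omega_u\|\bar\omega)\leq\theta\log|T|+\log\bigl(1+a^2b^{-\theta}\bigr).
\]
Choose $\theta$ small and then $b$ large.
\end{proof}

\subsection{The partner state}
Fix $G$ and $\Sigma$ from Lemma~\ref{lem:conceal}, and let $\cW$ be the span of
all the $w_{xm}$. For a basis $(v_k)$ of $\cW$ and a large constant $c_0$, the
block matrix $(c_0\delta_{kl}\1-v_k^\dagger v_l)$ is positive. It thus equals
$(v_k'^\dagger v_l')$ for some operators $v_k':T\to K''$. Extend
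$v_k\mapsto v_k'$ to a linear map $w\mapsto w'$ on $\cW$, and regard all these
operators as maps into $K'\oplus K''$. Then
\[
  w^\dagger v'=0,\qquad w^\dagger v+w'^\dagger v'\in\CC\1_T\qquad(w,v\in\cW).
\]
Since $G$ is concealing, $y_1^\dagger y_2$ is a scalar whenever $y_1$ and $y_2$
lie in the same one of the spaces
\[
  \cW_x:=\operatorname{span}_m\{w_{xm},w_{xm}'\},\qquad
  \cW_\pm:=\{w\pm w':w\in\cW\}.
\]

Let $C_0\supset X$ have an orthonormal basis $\ket t$, where $t$ runs over the
labels $x$ and two new symbols $+$ and $-$. Put
\[
  C_1:=\bigoplus_t\,\ket t\ox\cW_t,\qquad C:=C_0\oplus C_1 .
\]
The elements of $C_1$ are operators from $T$ to $C_0\ox(K'\oplus K'')$, and
$c^\dagger\hat c=\langle c|\hat c\rangle\1_T$ defines an inner product on $C_1$.
Thus \emph{evaluation},
\begin{equation}
  \label{eq:eval}
  C_1\ox T\longrightarrow C_0\ox(K'\oplus K''),\qquad c\ox\phi\longmapsto c\,\phi,
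\end{equation}
is an isometry. The vector
\[
  \ket\Omega^{CM}:=\sum_{x,m}\bigl(\ket x\ox w_{xm}\bigr)^{C}\,\ket m^M
\]
has norm one because $G^\dagger G=\1$, and evaluation maps $\Omega\ox\phi$ to
$G\phi$.

Next we list \emph{test vectors} $c_j=\xi_j\ox y_j\in C_1$, $j=1,\ldots,J$, where
$c_j$ and $\xi_j\in C_0$ are unit vectors. Up to normalization they are
\begin{itemize}
  \item[(a)] $\ket t\ox y$, for every $t$ and every $y$ in a basis of $\cW_t$;
  \item[(b)] $(\ket x+\ket\pm)\ox(w_{xm}\pm w_{xm}')$, for both signs and every
    $w_{xm}\neq0$.
\end{itemize}

\begin{lemma}
  \label{lem:rigid}
  If a channel $\cN$ on $C$ maps each pure state $c_j$ to the pure state $\xi_j$,
  then $(\cN\ox\id)(\Omega)$ is supported on $\Sigma\subset X\ox M\subset C\ox M$.
\end{lemma}
\begin{proof}
By (a), a Stinespring isometry of $\cN$ maps $\ket t\ox y$ to
$\ket t\ox\Lambda_t(y)$, where $\Lambda_t$ is a linear map from $\cW_t$ to the
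environment. By (b), $\Lambda_x$ and $\Lambda_\pm$ agree on $w_{xm}\pm w_{xm}'$.
Adding the two identities gives $\Lambda_x(w_{xm})=\Lambda(w_{xm})$, where
\[
  \Lambda(w):=\tfrac12\Lambda_+(w+w')+\tfrac12\Lambda_-(w-w')
\]
is linear on all of $\cW$. So $\Omega$ is mapped to
$\sum_{x,m}\ket x\ket m\ox\Lambda(w_{xm})$. If $v\in X\ox M$ is orthogonal to
$\Sigma$, then $\sum_{x,m}\langle v|xm\rangle w_{xm}=0$. By linearity of
$\Lambda$, the image of $\Omega$ has no component along $v$.
\end{proof}

Fix $0<\kappa<1$, let $\epsilon>0$ be small, and put $\eta=2\kappa\epsilon$. Let
$A_0\cong C_0$. We define probabilities and unit vectors on $A_0CM$ by
\begin{align*}
  p_\idle&=\tfrac12-(1-\kappa)\epsilon, &
    \ket{\vartheta_\idle}&=\ket\Phi^{A_0C_0}\ket0^M,\\
  p_\use&=(1-\kappa)\epsilon, &
    \ket{\vartheta_\use}&=\ket0^{A_0}\ket\Omega^{CM},\\
  p_j&=\tfrac1{2J}\quad(1\leq j\leq J), &
    \ket{\vartheta_j}&=\ket0^{A_0}\bigl(\sqrt{1-\eta}\,\ket{\xi_j}^C\ket0^M
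                        +\sqrt\eta\,\ket{c_j}^C\ket1^M\bigr).
\end{align*}
The partner is
\[
  \tau_\epsilon:=\tr_C\proj\Theta,\qquad
  \ket\Theta:=\sum_z\sqrt{p_z}\,\ket z\ket z\ket{\vartheta_z},
\]
where Alice holds one copy of $z$ and $A_0$, and Bob holds the other copy and $M$.

\subsection{The cost of the partner alone}
The idle branch forces Alice to receive $C_0$. In branch $j$ she must then be
nearly unable to tell $c_j$ from $\xi_j$, because noticing an event of
probability $\eta$ costs about $\eta\log(1/\eta)$, which is much more than
$\epsilon$. Lemma~\ref{lem:rigid} then controls the remaining branch.

\begin{proposition}
  \label{prop:force}
  For fixed $G$, $\Sigma$ and $\kappa$, as $\epsilon\to0$,
  \[
    E_P^\infty(\tau_\epsilon)\geq H(p)+(1-\kappa)\epsilon\,\bigl[\Emin(\Sigma)-o(1)\bigr].
  \]
\end{proposition}
\begin{proof}
After enlarging the ancillas, any purification of $\tau_\epsilon^{\ox n}$ has the
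form $V\Theta^{\ox n}$ for an isometry $V:C^{\ox n}\to A'B'$. By (F1) its
entanglement is $n[H(p)+F]$, where
\[
  nF:=S(A'A_0^n\,|\,z^n).
\]
Put $\mu=\Emin(\Sigma)$. We may assume $F\leq\mu\epsilon$, since otherwise there
is nothing to prove. All estimates below are uniform in $n$ and $V$.

\emph{Step 1: a decoder.}
Mark every site with $z_i=\use$. Also mark each idle site by an independent coin,
with the bias chosen so that a site is marked with total probability
$\sqrt\epsilon$. Put $s_i=*$ at marked sites and $s_i=z_i$ elsewhere. Given
$s=s^n$, the systems $C$ at the marked sites are independent, each in the state
\[
  \pi=(1-\lambda)\pi_0+\lambda\,\Omega^C,\qquad\lambda=(1-\kappa)\sqrt\epsilon,
\]
where $\pi_0$ is maximally mixed on $C_0$.

Let $\hat A$ consist of $A'$ and the systems $A_0$ of the unmarked sites. Let
$\cV_s$ be the channel from the marked systems $C$ to $\hat A$ that prepares
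$\vartheta_{s_k}$ at each unmarked site $k$, applies $V$, and discards the rest.
For $r=(i,(s_k)_{k\neq i})$, define a channel $\cV_r$ on a single $C$ by setting
$s_i=*$ and feeding $\pi$ into the other inputs of $\cV_s$. Whatever the branch
at site $i$, this channel describes how its system $C$ reaches Alice's ancilla
and the other unmarked $A_0$. We draw $r$ with $i$ uniform and the $s_k$
independent as above.

The Petz map of a channel $\cV$ at a state $\alpha$ is
\[
  \cP(\,\cdot\,)=\alpha^{1/2}\,\cV^\dagger\bigl(\cV(\alpha)^{-1/2}\,\cdot\,
                 \cV(\alpha)^{-1/2}\bigr)\,\alpha^{1/2},
\]
completed to a channel by preparing $\alpha$ on the kernel of $\cV(\alpha)$. Let
$\cP_s$ be that of $\cV_s$ at the tensor power of $\pi$, and $\cP_r$ that of
$\cV_r$ at $\pi$. The two output states $\cV(\alpha)$ coincide, and taking a
partial trace in the formula shows that
\begin{equation}
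  \label{eq:local}
  \text{for marked $i$, the $i$-th marginal of $\cP_s$ is $\cP_r$.}
\end{equation}
Put $\cN_r=\cP_r\circ\cV_r$ and $\cN=\EE_r\,\cN_r$. These are channels on the
fixed space $C$.

\emph{Step 2: $\cN$ is close to the identity on $C_0$.}
Given $s$, purify the marked inputs, and let $\hat B$ be the complement of
$\hat A$ in the resulting pure state. There are $n\sqrt\epsilon$ marked sites on
average. Revealing $z_i$ at each of them and restoring its system $A_0$ gives
\[
  S(\hat A|s^n)\leq nF+n\sqrt\epsilon\,(1+\log|C_0|)=O(\sqrt\epsilon)\,n .
\]
The systems $A_{0,i}$ with $s_i=\idle$ are independent and belong to $\hat A$.
So for each $s$,
\[
  \sum_{i:\,s_i=\idle}I(A_{0,i}:\hat B)\leq I(\hat A:\hat B)=2S(\hat A).
\]
The $i$-th term, call it $I_r$, is the mutual information between the reference
and the environment of $\cV_r$ on input $\pi_0$. Since
$\Pr\{s_i=\idle\}=\frac12-\sqrt\epsilon$, we get $\EE_rI_r=O(\sqrt\epsilon)$.

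For a channel $\mathcal M$ with Kraus operators $M_k$, let
$f(\alpha,\mathcal M)=(\sum_k|\tr\alpha M_k|^2)^{1/2}$ be the square root of the
entanglement fidelity. Relative entropy is at least minus the logarithm of the
squared fidelity. Hence Uhlmann's theorem provides a channel $\cR$ with
$f(\pi_0,\cR\circ\cV_r)\geq2^{-I_r/2}\geq1-I_r$, as in~\cite{SW}. The theorem of
Barnum and Knill~\cite{BK} states that for every channel $\cR$,
\[
  f(\pi,\cP_r\circ\cV_r)\geq f(\pi,\cR\circ\cV_r)^2 .
\]
Now $f$ is a seminorm in its first argument and is at most $1$ on states, so
exchanging $\pi$ and $\pi_0$ changes it by at most $2\lambda$. Using
$x^2\geq2x-1$ we obtain $f(\pi_0,\cN_r)\geq1-2I_r-6\lambda$. As $f^2$ is linear
in the channel, $f(\pi_0,\cN)^2\geq1-O(\sqrt\epsilon)$. Thus the restriction of
$\cN$ to $C_0$ tends to the identity, and for each $j$,
\[
  q_0:=1-\bra{\xi_j}\cN(\xi_j)\ket{\xi_j}=o(1).
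\]

\emph{Step 3: $\cN$ nearly passes the tests.}
At a site with $z_i\in\{1,\ldots,J\}$, let $Y_i\in\{0,1\}$ be the result of
measuring $M$. Put $Y_i=0$ elsewhere. The $Y_i$ are independent given $z^n$, and
each is independent of $z^n$ given $s^n$. Therefore
\[
  \sum_iI(Y_i:\hat A\,|\,s^n)\leq\sum_iI(Y_i:A'A_0^n\,|\,z^n)
  \leq I(Y^n:A'A_0^n\,|\,z^n)\leq nF\leq n\mu\epsilon .
\]
When $s_i=j$, which has probability $1/(2J)$, the $i$-th term on the left is the
Holevo information of $\cV_r(\xi_j)$ and $\cV_r(c_j)$ with weights $1-\eta$ and
$\eta$. Its average over $r$ is thus at most $2J\mu\epsilon=\eta J\mu/\kappa$.

Apply $\cP_r$, average over $r$, and test for $\xi_j$. None of this increases the
information. Write $q_1:=1-\bra{\xi_j}\cN(c_j)\ket{\xi_j}$ and
$\bar q=(1-\eta)q_0+\eta q_1\leq q_0+\eta$. In terms of the binary relative
entropy,
\[
  \frac{\eta J\mu}{\kappa}\geq\eta\,D(q_1\|\bar q)
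  \geq\eta\Bigl[q_1\log\frac1{q_0+\eta}-1\Bigr].
\]
Since $q_0+\eta=o(1)$, it follows that $q_1=o(1)$ for every $j$.

The channels on $C$ form a compact set. Along any sequence of triples
$(\epsilon,n,V)$ with $\epsilon\to0$ and $F\leq\mu\epsilon$, every limit point of
$\cN$ satisfies the hypothesis of Lemma~\ref{lem:rigid}. With $\Pi$ the projector
onto $\Sigma$, we conclude that, uniformly in $n$ and $V$,
\[
  \gamma:=1-\tr\Pi\,(\cN\ox\id)(\Omega)=o(1).
\]

\emph{Step 4: counting entanglement.}
Given $z^n$ and $s^n$, let Alice apply $\cP_s$ to $\hat A$ and keep the outputs at
the sites with $z_i=\use$. Let Bob keep his systems $M$ at those sites. These are
local operations on a pure state, so the result has entanglement of formation at
most $S(A'A_0^n)$. Lemma~\ref{lem:repair} gives
\[
  nF\geq\EE\sum_{i:\,z_i=\use}\bigl[\mu-g(\gamma_i)\bigr],
\]
where $\gamma_i=\gamma_i(z^n,s^n)$ is the weight of site $i$ outside $\Sigma$.
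Conditioned only on $r$ and on $z_i=\use$, the state at that site is
$(\cN_r\ox\id)(\Omega)$, by~\eqref{eq:local}. So for uniform $i$ the mean of
$\gamma_i$ given $z_i=\use$ is $\gamma$. By concavity,
$F\geq(1-\kappa)\epsilon\,[\mu-g(\gamma)]$, as required.
\end{proof}

\subsection{The cost of the two states together}

\begin{proof}[Proof of ``$\leq$'' in Theorem~\ref{thm:main}]
By Eq.~\eqref{eq:telescope} and Lemma~\ref{lem:tilt}, it suffices to show, for
every state $\rho$ and purification $\psi$, that
\begin{equation}
  \label{eq:goal}
  E_M(\rho)\leq E(\psi)-\Emin(T),\qquad T=\supp\psi^{A'B'}.
\end{equation}
Apply Lemma~\ref{lem:conceal} to $T$, construct $\tau_\epsilon$, and let
$m=\lfloor\epsilon n\rfloor$. The vector $\Theta^{\ox n}\ox\psi^{\ox m}$ purifies
$\tau_\epsilon^{\ox n}\ox\rho^{\ox m}$. Its purifying system is
$C^{\ox n}\ox T^{\ox m}$, which we distribute as follows.

Decompose $C^{\ox n}$ according to the set $I$ of sites that lie in $C_1$. On the
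summand $I$, give Bob a record of $I$. Apply the evaluation
map~\eqref{eq:eval} to the $k$-th site of $I$ and the $k$-th copy of $T$, using a
fixed unit vector $\phi_0\in T$ instead if $k>m$. Every site now carries a system
$C_0$, and these go to Alice. All else in the purifying system goes to Bob,
including the unused copies of $T$. This defines an isometry.

By (F1), the labels $z^n$ contribute $nH(p)$ to the entanglement. Each element of
$I$ is either a site with $z_i=\use$ or a test site with $Y_i=1$. Let $\nu$ be
the binary word of length $|I|$ that lists these types in order. The size $|I|$
is binomial with mean $\epsilon n$. Given $|I|$, the letters of $\nu$ are
independent, and each is of test type with probability $\kappa$. Bob can measure
$\nu$, and by (F2) this lowers the entanglement by at most
\[
  H(\nu)\leq\epsilon n\,h(\kappa)+\log(n+1).
\]

Given $z^n$ and $\nu$, Alice's reduced state is the same for all compatible $I$,
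and it is a tensor product of the following pieces.
\begin{itemize}
  \item At an idle site she has the pure state $\Phi$. At a site with $z_i=j$ she
    has the pure state $\xi_j$, for either value of $Y_i$.
  \item The word $\nu$ determines which copy of $\psi$, if any, is attached to a
    site with $z_i=\use$. The two are in the state $G\psi$, and contribute
    $e+E(\psi)$ by Lemma~\ref{lem:conceal}(i). A site that received $\phi_0$
    contributes $e+E(\phi_0)$.
  \item Of every other copy of $\psi$ she has only $A$, which contributes
    $S(\rho^A)$.
\end{itemize}
Since $\EE\bigl||I|-m\bigr|=O(\sqrt n)$, we arrive at
\[
  E_P(\tau_\epsilon^{\ox n}\ox\rho^{\ox m})
  \leq nH(p)+\epsilon n\Bigl[(1-\kappa)\bigl(e+E(\psi)\bigr)
       +\kappa S(\rho^A)+h(\kappa)\Bigr]+O(\sqrt n).
\]
By Eq.~\eqref{eq:telescope}, the left-hand side is at least
$nE_P^\infty(\tau_\epsilon)+mE_M(\rho)$. Divide by $\epsilon n$, let
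$n\to\infty$, and insert Proposition~\ref{prop:force} and
Lemma~\ref{lem:conceal}(ii). The terms $H(p)$ and $e$ cancel, leaving
\[
  E_M(\rho)\leq(1-\kappa)\bigl[E(\psi)-\Emin(T)+\delta+o(1)\bigr]
              +\kappa S(\rho^A)+h(\kappa).
\]
Let $\epsilon\to0$, then $\kappa\to0$, then $\delta\to0$. This proves
Eq.~\eqref{eq:goal}.
\end{proof}

We can now answer the question from the introduction.

\begin{corollary}
  \label{cor:acc}
  For every finite ensemble of bipartite states with $\rho=\sum_ip_i\rho_i$,
  \[
    E_M(\rho)\leq\sum_ip_iE_P^\infty(\rho_i)+\Iacc(\{p_i;\rho_i\}).
  \]
  The same bound holds for continuous ensembles of pure states.
\end{corollary}
\begin{proof}
Take optimal purifications $\psi_i$ of the $\rho_i$, and let
$\psi=\sum_i\sqrt{p_i}\ket i\ket i\ket{\psi_i}$, with the two labels in the
ancillas. Then $E(\psi)=H(p)+\sum_ip_iE_P(\rho_i)$. We claim that
$\Ebar(\psi^{A'B'})\geq H(p)-\Iacc$.

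Let $\omega_k$ have average marginal $\psi^{A'B'}$, and take an optimal pure-state
decomposition of $\omega_k$, indexed by $\alpha$. In each of its members the
labels of Alice and Bob agree. By (F1) and the chain rule,
\[
  \frac1kE_F(\omega_k)\geq\frac1kH(i_1\ldots i_k|\alpha)=H(i_l|\zeta),
  \qquad\zeta:=(l,\alpha,i_1,\ldots,i_{l-1}),
\]
with $l$ uniform. The states of the $l$-th copy conditioned on $\zeta$ form an
ensemble with average $\psi^{A'B'}$. Every such ensemble arises from a measurement
on the purifying system $AB$~\cite{HJW}. So $(i_l,\zeta)$ is distributed like the
label $i$ and the outcome of that measurement on $\rho_i$. Hence
$H(i_l|\zeta)\geq H(p)-\Iacc$, as claimed.

Theorem~\ref{thm:main} now gives the bound with $E_P(\rho_i)$ in place of
$E_P^\infty(\rho_i)$. Apply this to the product ensemble of $\rho^{\ox n}$. Its
accessible information is at most $n\Iacc$, by the chain rule. Its average $E_P$
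is at most $n\sum_ip_iE_P^\infty(\rho_i)+o(n)$, by subadditivity and the law of
large numbers. Divide by $n$ and use Eq.~\eqref{eq:telescope}.

For a continuous ensemble, cut the set of pure states into finitely many small
cells and replace each cell by its average. This does not increase $\Iacc$, and
$E_P$ is continuous~\cite{THLD}.
\end{proof}

\section{Single-particle states and Werner states}
\label{sec:examples}

\subsection{One particle behind a beam splitter}
Let $A=B=\CC^d\oplus\CC\ket{\mathrm{vac}}$. For a state $\sigma$ on $\CC^d$, let
$\rho_\sigma$ be its image under the isometry
\[
  \ket v\longmapsto\tfrac1{\sqrt2}\bigl(\ket v\ket{\mathrm{vac}}+\ket{\mathrm{vac}}\ket v\bigr).
\]
This describes one particle with internal state $\sigma$, in an equal
superposition of being with Alice and being with Bob.

The \emph{subentropy} of Jozsa, Robb and Wootters~\cite{JRW} is
\begin{equation}
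  \label{eq:Q}
  Q(\sigma)=-d\int\bra u\sigma\ket u\log\bra u\sigma\ket u\,\mathrm du
            -\frac1{\ln2}\Bigl(\frac12+\cdots+\frac1d\Bigr),
\end{equation}
where $\mathrm du$ is the uniform probability measure on unit vectors. We use the
following results of theirs. The function $Q$ depends only on the nonzero
eigenvalues of $\sigma$, and not on $d$. It vanishes on pure states and is always
below $0.61$. It is the accessible information of a continuous pure-state
ensemble with average $\sigma$, the Scrooge ensemble.

\begin{theorem}
  \label{thm:particle}
  For every state $\sigma$,
  \[
    E_P^\infty(\rho_\sigma)=1+\tfrac12S(\sigma),\qquad E_M(\rho_\sigma)=1+Q(\sigma).
  \]
\end{theorem}

The lower bound on $E_M$ rests on a general inequality.

\begin{theorem}
  \label{thm:sub}
  Every bipartite state $\omega^{RR'}$ satisfies
  \[
    E_F(\omega)\leq\tfrac12\bigl[S(\omega^R)+S(\omega^{R'})\bigr]-Q(\omega).
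  \]
\end{theorem}
\begin{proof}
Use natural logarithms in this proof, and call the right-hand side $F(\omega)$.
It is continuous and equals $E_F$ on pure states. We claim that at every $\omega$
of rank $r\geq2$ there is a nonzero traceless Hermitian $\Delta$, supported on
$\supp\omega$, along which the second derivative of $F$ is at most zero.

The claim suffices. For $\delta>0$ the function
$E_F(\omega)-F(\omega)+\delta\tr\omega^2$ attains its maximum, since $E_F$ is
continuous~\cite{Nielsen}. At a mixed state, in the direction $\Delta$, it is a
convex function plus one with positive second derivative. So the maximum is at a
pure state, where the value is $\delta$. Hence $E_F\leq F+\delta$.

To prove the claim, consider the quadratic forms
\[
  q_R(\Delta)=\int_0^\infty\tr\bigl[\Delta^R(\omega^R+t)^{-1}\Delta^R(\omega^R+t)^{-1}\bigr]\mathrm dt,
  \qquad
  q_0(\Delta)=r\int\frac{\bra u\Delta\ket u^2}{\bra u\omega\ket u}\,\mathrm du,
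\]
and $q_{R'}$ likewise, where $u$ ranges over the unit sphere of $\supp\omega$. For
traceless $\Delta$ they are minus the second derivatives of the marginal
entropies and of $Q$; for $Q$ use Eq.~\eqref{eq:Q} in dimension $r$. The second
derivative of $F$ is therefore $q:=q_0-\frac12(q_R+q_{R'})$.

Each of the three associated bilinear forms takes the value $\tr\Delta$ on the
pair $(\omega,\Delta)$. So $q$ does not change when a multiple of $\omega$ is
added to $\Delta$. Let $Z$ run over a Hilbert--Schmidt orthonormal basis of the
Hermitian operators on $\supp\omega$, and put
$\Delta_Z=\omega^{1/2}Z\omega^{1/2}$. If the claim failed, we would have
$\sum_Zq(\Delta_Z)>0$. We show that this sum is at most zero.

First, $\sum_Z\bra v Z\ket v^2=\|v\|^4$ for $v\in\supp\omega$, so
\[
  \sum_Zq_0(\Delta_Z)=r\int\bra u\omega\ket u\,\mathrm du=1 .
\]
Next let $\ket i$ and $\ket j$ be eigenvectors of $\omega^R$ and $\omega^{R'}$,
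with nonzero eigenvalues $\alpha_i$ and $\beta_j$, and put
$P_{ij}=\bra{ij}\omega\ket{ij}$. Completeness of the $Z$ gives
\[
  \sum_Z\bigl|\bra i\Delta_Z^R\ket{i'}\bigr|^2
  =\sum_{j,j'}\bra{ij}\omega\ket{ij'}\,\overline{\bra{i'j}\omega\ket{i'j'}} .
\]
Consequently, keeping only the terms $j=j'$ in the last step,
\[
  \sum_Zq_R(\Delta_Z)
  =\int_0^\infty\sum_{j,j'}\Bigl|\sum_i\frac{\bra{ij}\omega\ket{ij'}}{\alpha_i+t}\Bigr|^2\mathrm dt
  \geq\sum_j\int_0^\infty\Bigl(\sum_i\frac{P_{ij}}{\alpha_i+t}\Bigr)^2\mathrm dt .
\]
Use $x^2\geq2xy-y^2$ with $y=\beta_j/(\beta_j+t)$. In terms of the logarithmic
mean $\Lambda(\alpha,\beta)=(\alpha-\beta)/(\ln\alpha-\ln\beta)$, the result is
\[
  \sum_Zq_R(\Delta_Z)\geq2\sum_{i,j}P_{ij}\frac{\beta_j}{\Lambda(\alpha_i,\beta_j)}-1 .
\]
The same holds for $q_{R'}$, with $\alpha_i$ in the numerator. The logarithmic
mean is at most the arithmetic mean, so
\[
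  \frac12\sum_Z(q_R+q_{R'})(\Delta_Z)
  \geq\sum_{i,j}P_{ij}\frac{\alpha_i+\beta_j}{\Lambda(\alpha_i,\beta_j)}-1\geq1 .
\]
Thus $\sum_Zq(\Delta_Z)\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particle}]
The state $\rho_\sigma$ is supported on the symmetric subspace, so the first
formula follows from Remark~\ref{rem:sym}. The image of every pure internal state
has one ebit. Corollary~\ref{cor:acc}, applied to the Scrooge ensemble, gives
$E_M(\rho_\sigma)\leq1+Q(\sigma)$.

Conversely, every purification of $\rho_\sigma$ has the form
\[
  \ket\psi=\tfrac1{\sqrt2}\bigl(\ket\varphi^{AA'B'}\ket{\mathrm{vac}}^B
           +\ket{\mathrm{vac}}^A\ket\varphi^{BA'B'}\bigr),
\]
where $\varphi$ purifies $\sigma$. The two terms are orthogonal on Alice's side
and on Bob's, so $E(\psi)=1+\frac12[S(B')+S(A')]$. The state $\psi^{A'B'}$ has the
same nonzero eigenvalues as $\sigma$. By Theorem~\ref{thm:sub},
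$E(\psi)-E_F(\psi^{A'B'})\geq1+Q(\sigma)$, and Proposition~\ref{prop:lower}
completes the proof.
\end{proof}

The proof also shows that $L(\rho_\sigma)=1+Q(\sigma)$. Hence $Q(\omega)$ in
Theorem~\ref{thm:sub} cannot be replaced by any larger function of the nonzero
spectrum of $\omega$.

\subsection{Werner states}
Let $W_d(f)$ be the mixture of the normalized antisymmetric and symmetric
projectors on $\CC^d\ox\CC^d$, with weights $f$ and $1-f$. For $d=2$ this is the
family studied in~\cite{THLD,CW,BKN}.

\begin{corollary}
  \label{cor:Werner}
  For all $d\geq2$ and $0\leq f\leq1$,
  \[
    E_M(W_d(f))\leq\log6+h(f),\qquad
    E_P^\infty(W_d(f))\geq\bigl(1-2\sqrt{f(1-f)}\bigr)\log d-1 .
  \]
  For two qubits, $E_M(W_2(0))\leq\log3-\frac2{3\ln2}<0.624$, whereas
  $E_P^\infty(W_2(0))=1$.
\end{corollary}
\begin{proof}
Decompose the two projectors into the $U\ox U$ orbits of $\ket{00}$ and
$(\ket{01}-\ket{10})/\sqrt2$, which have $0$ and $1$ ebit. Each is the orbit of a
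highest weight vector $\phi$ in an irreducible representation, of dimension $D$
say. After a rank-one measurement with outcome $v$, the posterior density on the
orbit is $D|\langle v|\phi\rangle|^2$. By Jensen's inequality,
\begin{equation}
  \label{eq:orbit}
  \Iacc\leq\max_v\int D|\langle v|\phi\rangle|^2\log\bigl(D|\langle v|\phi\rangle|^2\bigr)\mathrm d\phi
  \leq\max_v\,\log\int D^2|\langle v|\phi\rangle|^4\,\mathrm d\phi
  \leq\log\frac{D^2}{D_2}.
\end{equation}
The last step is Schur's lemma, and $D_2$ is the dimension of the irreducible
representation generated by $\phi\ox\phi$. For the symmetric orbit,
$D=\binom{d+1}2$ and $D_2=\binom{d+3}4$, so $D^2/D_2<6$. For the antisymmetric
orbit, $D=\binom d2$ and $D_2=d^2(d^2-1)/12$, so $D^2/D_2<3$. The choice between
the orbits adds at most $h(f)$ to the accessible information.
Corollary~\ref{cor:acc} gives
\[
  E_M(W_d(f))\leq f+h(f)+(1-f)\log6+f\log3=\log6+h(f).
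\]

For $d=2$ and $f=0$ the orbit consists of the spin-one coherent states. Their
Wehrl entropy satisfies
$-3\int|\langle v|\phi\rangle|^2\ln|\langle v|\phi\rangle|^2\mathrm d\phi\geq\frac23$
for every unit vector $v$~\cite{Schupp,LS}. Insert this into the first inequality
of Eq.~\eqref{eq:orbit}.

The lower bound is a robust form of the argument in~\cite{ChW}; compare also the
additive bounds of Levin and Smith~\cite{LevinSmith}. Let $\psi$ purify
$W_d(f)^{\ox n}$. Swapping $A_i$ and $B_i$ yields a vector with overlap $1-2f$,
hence at trace distance $x=2\sqrt{f(1-f)}$ from $\psi$. Replace the $A_i$ by the
$B_i$ one at a time and use (F3), to get
\[
  S(B^nA')-S(A^nA')\leq n(2x\log d+2).
\]
Weak monotonicity gives $S(A^nA')+S(B^nA')\geq2n\log d$. Together these imply
$S(A^nA')\geq n[(1-x)\log d-1]$.
\end{proof}

\section{Discussion and conclusions}
\label{sec:conclusion}
Theorem~\ref{thm:main} identifies the source of every saving in the joint
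preparation of independent states: it is the entanglement left in the ancillas.
For a mixture of product states, Corollary~\ref{cor:acc} shows that one need only
pay for as much of the shared randomness as a measurement could reveal. For
classical ensembles this is Wyner's rate~\cite{Wyner}. For quantum ensembles it
can stay bounded while the cost of the state alone diverges.
Theorem~\ref{thm:particle} shows that the bound can be exact, and gives the
subentropy a meaning as a preparation cost.

The results carry over to dense coding. For a pure state $\psi^{ABC}$, the
identity of Horodecki and Piani~\cite[Theorem~2]{HP} says that the advantage of
dense coding from $C$ to $A$ equals $S(A)-E_P(\psi^{AB})$. The supremum of what
$\psi^{CA}$ can add to the regularized advantage of another state is therefore
$S(A)-E_M(\psi^{AB})$. For $\psi^{AB}=W_d(0)$, the state $\psi^{CA}$ has no
advantage on any number of copies. Yet it can add at least $\log d-\log6$, close
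to the $\log d$ that a maximally entangled state provides.

Our construction has limitations. The partner states are very large, their
parameter $\epsilon$ comes from a compactness argument, and the saving is tiny
compared with their own cost. The formula in Theorem~\ref{thm:main} is
regularized and has no bound on the ancillas, so it is not an algorithm. For
Werner states we have only bounded $E_M$ from above, and we do not know whether
$\log3-2/(3\ln2)$ is the true value for $W_2(0)$.

Two structural questions also remain. The first is whether the one-copy quantity
$L$ of Proposition~\ref{prop:lower} always equals $E_M$, as it does for
$\rho_\sigma$. The second is whether Corollary~\ref{cor:acc} holds with
$E_M(\rho_i)$ in place of $E_P^\infty(\rho_i)$, which would make it a convexity
property of the marginal cost alone.

\begin{thebibliography}{99}
\bibitem{BBPS} C. H. Bennett, H. J. Bernstein, S. Popescu and B. Schumacher,
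  Phys. Rev. A \textbf{53}, 2046 (1996).
\bibitem{THLD} B. M. Terhal, M. Horodecki, D. W. Leung and D. P. DiVincenzo,
  J. Math. Phys. \textbf{43}, 4286 (2002).
\bibitem{Hayashi} M. Hayashi, Phys. Rev. A \textbf{73}, 060301(R) (2006).
\bibitem{HP} M. Horodecki and M. Piani, J. Phys. A \textbf{45}, 105306 (2012).
\bibitem{CW} J. Chen and A. Winter, \emph{Non-additivity of the entanglement of
  purification (beyond reasonable doubt)}, arXiv:1206.1307.
\bibitem{Wyner} A. D. Wyner, IEEE Trans. Inf. Theory \textbf{21}, 163 (1975).
\bibitem{KG} A. Krohn-Grimberghe, \emph{The entanglement of purification is not
  additive}, arXiv:2609.29539.
\bibitem{BKN} Z. Baghali Khanian and A.-R. Negari, \emph{Entanglement of
  purification for Werner states: canonical purification and nonadditivity},
  arXiv:2610.03630.
\bibitem{WY} A. Winter and D. Yang, IEEE Trans. Inf. Theory \textbf{62}, 1415 (2016).
\bibitem{SY} G. Smith and J. Yard, Science \textbf{321}, 1812 (2008).
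\bibitem{ChW} M. Christandl and A. Winter, IEEE Trans. Inf. Theory \textbf{51},
  3159 (2005).
\bibitem{HHT} P. M. Hayden, M. Horodecki and B. M. Terhal, J. Phys. A \textbf{34},
  6891 (2001).
\bibitem{Indep} \emph{The cost of independence in quantum state preparation and
  channel simulation}, arXiv:2612.29274.
\bibitem{Replica} \emph{Replica entanglement equals entanglement cost},
  arXiv:2612.25104.
\bibitem{AFW} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{Shor} P. W. Shor, Commun. Math. Phys. \textbf{246}, 453 (2004).
\bibitem{AB} K. M. R. Audenaert and S. L. Braunstein, Commun. Math. Phys.
  \textbf{246}, 443 (2004).
\bibitem{Dankert} C. Dankert, R. Cleve, J. Emerson and E. Livine, Phys. Rev. A
  \textbf{80}, 012304 (2009).
\bibitem{DBWR} F. Dupuis, M. Berta, J. Wullschleger and R. Renner, Commun. Math.
  Phys. \textbf{328}, 251 (2014).
\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr and
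  M. Tomamichel, J. Math. Phys. \textbf{54}, 122203 (2013).
\bibitem{SW} B. Schumacher and M. D. Westmoreland, Quantum Inf. Process.
  \textbf{1}, 5 (2002).
\bibitem{BK} H. Barnum and E. Knill, J. Math. Phys. \textbf{43}, 2097 (2002).
\bibitem{HJW} L. P. Hughston, R. Jozsa and W. K. Wootters, Phys. Lett. A
  \textbf{183}, 14 (1993).
\bibitem{JRW} R. Jozsa, D. Robb and W. K. Wootters, Phys. Rev. A \textbf{49},
  668 (1994).
\bibitem{Nielsen} M. A. Nielsen, Phys. Rev. A \textbf{61}, 064301 (2000).
\bibitem{Schupp} P. Schupp, Commun. Math. Phys. \textbf{207}, 481 (1999).
\bibitem{LS} E. H. Lieb and J. P. Solovej, Acta Math. \textbf{212}, 379 (2014).
\bibitem{LevinSmith} J. Levin and G. Smith, IEEE Trans. Inf. Theory \textbf{66},
  3520 (2020).
\end{thebibliography}

\end{document}
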